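# Crowd Access Path Optimization Beyond 1 − 1/e: The Number of Labels Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester with a limited budget must decide which groups of workers to ask, and how often. Nushi et al. (2015) cast this as maximizing information gain in their Access Path Model and stated a greedy guarantee just below $1-1/e$. General submodular methods reach $1-1/e$. We obtain the ratio $1-\varepsilon$ for arbitrary costs, and we determine its price in terms of the number $K$ of labels. For fixed $\varepsilon$, input length $n$ and prior probabilities at least $K^{-O(1)}$, our deterministic scheme takes time $n^{O(K\log^4K)}$. Under the Exponential Time Hypothesis, no constant ratio above $1-1/e$ is possible in time $n^{K^{1-\Omega(1)}}$. For bounded vote alphabets, a randomized variant runs in polynomial time up to $K=(\log n)^{1/3-o(1)}$. The main tool is a sparsification theorem for sums of mutual informations. We also show that information gain is not submodular in single votes, and that the original greedy algorithm has no constant guarantee.

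## 1 Introduction

Crowdsourcing platforms obtain reliable answers by asking several workers the same question. Workers who share a background or a source of information make correlated errors, so the choice of whom to ask matters. The **Access Path Model** (APM) of Nushi et al. (2015) represents each such group by a latent variable. An *access plan* fixes the number of votes bought from each group, and its quality is the information that these votes carry about the true label.

**Example 1.** *A curator must assign a specimen to one of $K$ species. She can consult photographers, field collectors and laboratory technicians, at different prices. Each group separates different species. One technician's reading may be nearly useless, although ten readings together are decisive.*

The main result of Nushi et al. has two parts. Their Theorem 1 states that information gain is submodular. Their Theorem 2 deduces that buying votes greedily achieves the ratio $1-e^{-(1-\gamma)}$, where $\gamma$ is the largest cost divided by the budget. Submodularity alone cannot give more than $1-1/e$ (Feige 1998; Krause and Guestrin 2005). The hard instances, however, have a hidden variable with very many states, whereas a crowdsourced question usually has few possible answers. We show how to exploit this, with a nearly optimal dependence on the number of answers.

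### 1.1 Contributions

| Method | Ratio | Time |
|---|---|---|
| Greedy on votes (Nushi et al. 2015) | stated as $1-e^{-(1-\gamma)}$; see Proposition 1 | polynomial, given values |
| Lattice greedy (Soma et al. 2014) | $1-1/e$ | polynomial, given values |
| Theorem 2(a) | $1-\varepsilon$ | $n^{O(K\log^4K)}$ |
| Theorem 2(b) | $1-\varepsilon$ | $2^{O(K^3\log^9K)}\,n^{O(1)}$ |
| Theorem 3 | any constant above $1-1/e$ | not $n^{K^{1-\Omega(1)}}$, under ETH |

*Table 1: Guarantees for fixed $\varepsilon$, a bounded vote alphabet and priors at least $K^{-O(1)}$.*

- **Sparsification of information gain.** Any sum of mutual informations with $K$ inputs is approximated by a reweighted sum of nearly linearly many terms. The approximation holds simultaneously for all priors whose nonzero entries are not too small (Theorem 1).
- **Crowd access optimization.** We give $(1-\varepsilon)$-approximation schemes for arbitrary costs, latent alphabets and conditional probability tables. They need no oracle for information gain (Theorem 2).
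- **Limits.** The exponent of the deterministic scheme is optimal up to a factor $K^{o(1)}$ (Theorem 3). A binary counterexample shows that the original two theorems need correction (Proposition 1).

## 2 Problem Statement

The task variable $Y$ takes $K\ge2$ values. It has prior $\pi$, with smallest entry $\pi_{\min}>0$. Each of $N$ access paths has a latent variable $Z_i$ over a finite alphabet, and these variables are independent given $Y$. Path $i$ offers up to $M$ votes at cost $c_i>0$ each. Given $Y$ and the latent variables, all votes are independent, and those on path $i$ have a common law that depends only on $Z_i$. This is the model with shared worker parameters on which Nushi et al. optimize.

A vote takes at most $a$ values. Typically $a=2$ or $a=K$. All numbers are rational, $M$ is written in unary, and $n$ is the input length. Logarithms are natural.

**Problem 1 (Access Path Selection).** *Given a budget $B$, find a plan $S\in\{0,\dots,M\}^N$ with $\sum_ic_iS[i]\le B$ that maximizes $\mathrm{IG}(Y;S)$, the mutual information between $Y$ and the votes bought.*

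We write $S^*$ for an optimal plan and $\mathrm{OPT}$ for its value.

## 3 Access Path Model

### 3.1 Votes and blocks

**Proposition 1.** *There are instances with binary variables, a uniform prior, unit costs and budget $B\to\infty$ on which information gain is not submodular in the votes. On these instances the greedy algorithm of Nushi et al. obtains only an $O(B2^{-B})$ fraction of $\mathrm{OPT}$, although $\gamma=1/B$.*

The proof is in Appendix A. The appendix of Nushi et al. works with sets of *prefixes* of paths, and in that form their statement is valid. In particular,

$$\text{the gain from further votes on one path does not increase when another path receives more votes.}\tag{1}$$

Indeed, let $X,X'$ be the two sets of further votes and $X_0$ the votes already bought. The gain drops by $I(X;X'\mid X_0)-I(X;X'\mid X_0,Y)$, and the second term is zero. Thus the objective is submodular on the integer lattice, and Soma et al. (2014) supply the $1-1/e$ benchmark of Table 1.

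**Blocks.** A *block* $b=(i,j)$ consists of $j\ge1$ votes from path $i$ and costs $c(b)=jc_i$. Its channel $W^b$ maps $Y$ to the histogram of these votes, so it has at most $(M+1)^a$ outputs. We view a plan as a set of blocks on distinct paths.

For any multiset $A$ of blocks, let $W^A$ be the product of their channels, and let $f(A)$ be the mutual information between $Y$ and its output. On plans, $f$ equals information gain. The factors are independent given $Y$, so $f$ is monotone and submodular (Krause and Guestrin 2005).

### 3.2 Information profiles

Put $D(\alpha\|\alpha')=\alpha\ln(\alpha/\alpha')-\alpha+\alpha'$. For a nonnegative matrix $W$ with rows $y\in[K]$ and columns $o$, and for $u\in\mathbb R^K_{\ge0}$, define

$$I(u,W)=\sum_o\min_{\mu\ge0}\sum_yu_yD(W_{yo}\|\mu),\qquad h_{yy'}(W)=\sum_o\big(\sqrt{W_{yo}}-\sqrt{W_{y'o}}\big)^2 .$$

The minimum is attained at the $u$-weighted mean of the column. For a channel and a probability vector, $I$ is the usual mutual information. As a function of $u$, it is nondecreasing, concave and homogeneous of degree one. Scaling a column scales its contribution. If $p$ is the random posterior after observing $A$, then

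$$f(A+b)-f(A)=\mathbb E\,I(p,W^b).\tag{2}$$

For nonnegative weights $x$ on blocks, define the *profile* $\mathcal L_x(u)=\sum_bx_bI(u,W^b)$, and put $\Lambda^x_{yy'}=\sum_bx_bh_{yy'}(W^b)$. Sets are identified with their indicator vectors. For a small $\zeta>0$, the set of *tests* is $\mathcal T=(\{0\}\cup[\zeta,1])^K$.

**Lemma 1.**

1. $(\sqrt\alpha-\sqrt{\alpha'})^2\le D(\alpha\|\alpha')\le(2+\ln_+(\alpha/\alpha'))(\sqrt\alpha-\sqrt{\alpha'})^2$.
2. $h_{yy'}(W)/2\le I(e_y+e_{y'},W)\le3h_{yy'}(W)$.
3. *Let $p$ be a probability vector and $K\zeta\le1/2$. Obtain $p^-\in\mathcal T$ by setting the entries below $\zeta$ to zero. Then*
$$I(p,W)\le I(p^-,W)+14\zeta^{1/4}\sum_{y,y'}\sqrt{p_yp_{y'}}\,h_{yy'}(W).$$

The proof is also in Appendix A.

## 4 Crowd Access Optimization

We first show that the profile of the optimal plan has a short description. The algorithm then enumerates such descriptions and matches each one by linear programming.

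### 4.1 Sparsification of information gain

Let $W^1,\dots,W^m$ be nonnegative matrices with $K$ rows. For each of their columns $o$, let $g_o\in\mathbb R^K$ be its entrywise square root, and put $\Gamma=\sum_og_og_o^\top$. The *leverage score* of $o$ is $\tau_o=g_o^\top\Gamma^+g_o$. The score $\tau_i$ of $W^i$ is the sum over its columns. Hence $\sum_i\tau_i=\operatorname{rank}\Gamma\le K$.

**Theorem 1.** *Let $0<\zeta\le\delta\le1/2$, $L=2+\ln(K/\zeta)$ and $d=L^4/\delta^2$. Let $q_i\in(0,1]$ satisfy $q_i\ge\min(1,d\tau_i)$. Independently set $\omega_i=1/q_i$ with probability $q_i$, and $\omega_i=0$ otherwise. With probability at least $1-\zeta$,*

$$\sum_i\omega_iI(u,W^i)=(1\pm O(\delta))\sum_iI(u,W^i)\qquad\text{for all }u\in\mathcal T .$$

*The implied constant is absolute.*

*Sketch (full proof in Appendix B).* Replace $u$ by a weighted sample of $k$ labels, and let $k$ double repeatedly. Up to logarithmic factors, the correction to the $i$-th term at level $k$ is at most $\tau_i/k$ times the whole sum. There are only $e^{O(kL)}$ samples at that level. The two effects cancel in a union bound. ∎

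### 4.2 Optimization scheme

Let $C$ be a large absolute constant. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$, rounded so that $1/\delta$ is an integer. For a parameter $\beta$, set

$$\zeta=(\delta\beta/K)^{100},\qquad r=\delta^{-3},\qquad s=\lceil8rdK\rceil,$$

with $L$ and $d$ as in Theorem 1. Let $\mathcal U\subset\mathcal T$ be the grid whose nonzero coordinates have the form $\zeta(1+\delta)^j$. Every test $u$ satisfies $u'\le u\le(1+\delta)u'$ for some $u'\in\mathcal U$. Inequalities between profiles therefore extend from $\mathcal U$ to $\mathcal T$ at the cost of a factor $1+\delta$.

A *seed* $(G,\omega,T,c^*)$ consists of a plan $G$ with at most $s$ blocks, weights $\omega_b\in[1,N]$ on $G$ that are powers of two, a subset $T\subseteq G$, and a number $c^*$ that is zero or a block cost. A block is *free* if it costs at most $c^*$ and $G$ does not use its path.

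**Algorithm 1 (Profile matching, with slack $\xi\ge0$).** Record the empty plan. Then, for every seed:

1. Look for weights $x\ge0$ on the free blocks, with total at most one on each path, such that
$$\sum_{b\in T}\max(c(b),c^*)+\sum_{b\in G\setminus T}c(b)+\sum_bx_bc(b)\le B,\tag{3}$$
$$\mathcal L_G(u)+\mathcal L_x(u)\ge(1-C\delta)\mathcal L_\omega(u)-\xi\qquad(u\in\mathcal U).\tag{4}$$
2. If such weights exist, round them to a plan $S\supseteq G$ as in Lemma 4.
3. Record those among $S$ and the plans $S-b$, $b\in T$, that respect the budget.

Return the best recorded plan.

**Theorem 2 (Main theorem).** *Let $0<\varepsilon,\beta\le1/2$, suppose $\max(\pi_{\min},\mathrm{OPT})\ge\beta$, and put $\lambda=\ln(K/(\varepsilon\beta))$. A plan of cost at most $B$ with $\mathrm{IG}(Y;S)\ge(1-\varepsilon)\mathrm{OPT}$ can be found*

*(a) deterministically, in time $n^{O(a+K\lambda^4/\varepsilon^5)}$;*

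*(b) with probability at least $2/3$, in time $2^{O(K^3\lambda^9/\varepsilon^7)}\,n^{O(a)}$.*

The choice $\beta=\pi_{\min}$ is always allowed, so the theorem covers every instance. For any other $\beta$, the output has value at least $(1-\varepsilon)\mathrm{OPT}-\beta$, whatever the prior.

*Sketch (full proof in Appendix C).* By Theorem 1, some seed has nearly the profile of $S^*$. The rest of $S^*$ then splits into $r$ parts with nearly equal profiles. By (2), profiles control marginal gains after arbitrary observations, so these parts can be exchanged one at a time for Poisson samples from $x$. Rounding loses little against the Poisson sample. For (b), seeds are drawn from a short list of representative blocks. ∎

### 4.3 Lower bound

The Exponential Time Hypothesis (ETH) implies that 3SAT formulas with $t$ clauses cannot be decided in time $2^{o(t)}$ (Impagliazzo, Paturi and Zane 2001).

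**Theorem 3.** *Assume ETH and fix $\varepsilon,\alpha\in(0,1)$. No deterministic algorithm achieves the ratio $1-1/e+\varepsilon$ in time $n^{O(K^{1-\alpha})}$. This holds even with a uniform prior, unit costs, and binary latent variables and votes.*

*Sketch (full proof in Appendix D).* Apply Feige's coverage gadget to an almost linear projection game, and take the elements to be covered as labels. ∎

### 4.4 Discussion

For priors at least $K^{-O(1)}$ and $a=O(K)$, every constant ratio in $(1-1/e,1)$ has complexity $n^{K^{1\pm o(1)}}$ under ETH. By padding, Theorem 3 also excludes polynomial time for $K=(\log n)^{1+\Omega(1)}$. The range between this bound and $(\log n)^{1/3-o(1)}$ remains open.

The exponents grow with $\ln(1/\beta)$ when both $\pi_{\min}$ and $\mathrm{OPT}$ are tiny. The constants are large, and we make no claim of practical speed.

## 5 Related Work

**Submodular selection.** Krause and Guestrin (2005) treat conditionally independent observations. Sviridenko (2004) obtains $1-1/e$ under a knapsack constraint, and Soma et al. (2014) do so on the integer lattice. We use the pipage rounding of Ageev and Sviridenko (2004). Poisson sampling of submodular functions appears in Calinescu et al. (2007). Our lists of representative blocks follow an idea used by Doron-Arad, Kulik and Shachnai (2023).

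**Stochastic optimization.** The closest algorithmic precedent is Li and Yuan (2013). They guess heavy items, approximate the light ones by a compound Poisson law, and enumerate its signature on a grid. This gives additive schemes for scalar sums. A grid for our likelihood vectors has exponentially many cells in $K$, so enumerating signatures on it is doubly exponential. Theorem 1 avoids that enumeration. Comparing channels at every prior is the "more capable" order of Körner and Marton (1977).

**Sparsification.** Spielman and Srivastava (2011) sparsify quadratic forms by leverage scores, and Jambulapati et al. (2023) sparsify sums of norms. Our summands are concave in the prior, so those theorems do not apply directly. Our proof uses Maurey's empirical method at several scales (see Rudelson and Vershynin 2008).

## 6 Conclusion

Access path selection admits the ratio $1-\varepsilon$, and the number of labels governs the time needed to reach it. The reason is that the information profile of any plan is captured by a nearly linear number of its blocks. An open question is whether time $2^{K\,\mathrm{polylog}\,K}n^{O(1)}$ is attainable.

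## A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* For part 1, write $\alpha/\alpha'=t^2$. Then

$$D(\alpha\|\alpha')/\alpha'=(t-1)^2+2t(t\ln t-t+1)=\int_1^t(t-v)(4+4\ln v)\,dv .$$

The first expression gives the lower bound. The second gives the upper bound, since $\ln v\le\ln_+t$.

For a probability vector $v$ and $\mu=\sum_{y'}v_{y'}W_{y'o}$, convexity gives

$$(\sqrt{W_{yo}}-\sqrt\mu)^2\le\sum_{y'}v_{y'}\big(\sqrt{W_{yo}}-\sqrt{W_{y'o}}\big)^2.\tag{5}$$

Also $W_{yo}\le\mu/v_y$. With part 1, this yields $I(e_y+e_{y'},W)\le(2+\ln2)h_{yy'}$. The lower bound in part 2 follows from part 1 and the inequality $x^2+x'^2\ge(x-x')^2/2$.

For part 3, let $u(t)=p^-+t(p-p^-)$ for $0<t\le1$. Its normalization $v$ satisfies $tp\le v\le2p$. Differentiating, and using part 1 and (5), we obtain

$$\frac d{dt}I(u(t),W)\le\sum_{y:\,0<p_y<\zeta}p_y\Big(2+\ln\frac1{tp_y}\Big)\sum_{y'}2p_{y'}h_{yy'} .$$

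Integrate over $t$, and use $\sqrt{p_y}\,(3+\ln(1/p_y))\le7p_y^{1/4}$. ∎

*Proof of Proposition 1.* Let $Y$ be a uniform bit, $M=B$ and $\theta=2^{-B}$. On path $0$, let $\Pr(Z_0=1\mid Y)=\theta Y$. A vote on this path equals $1$ if $Z_0=1$, and is a fair coin otherwise. On paths $1,\dots,B$, the latent bit equals $Y$ with probability $1/2+\theta$ for either value of $Y$, and every vote copies it.

For $j$ votes on path $0$, the event that all equal $1$ is a sufficient statistic. Under the two labels it has probabilities $2^{-j}$ and $2^{-j}+\theta(1-2^{-j})$. For fixed $j$, Taylor expansion gives the information gain $(2^j-1)\theta^2/8+O(\theta^3)$. The second vote therefore gains about twice as much as the first, which contradicts submodularity.

A first vote on any other path gains $(2+o(1))\theta^2$. After any votes on those paths, both posterior probabilities are $1/2+O(B\theta)$. By (2), monotonicity and homogeneity, the gain of a first vote on an unused path changes only by a factor $1+o(1)$. Repeated votes on paths $1,\dots,B$ gain nothing. So greedy buys one vote from each of these paths and obtains $O(B\theta^2)$.

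By Lemma 1(2), $B$ votes on path $0$ give at least $(\sqrt{2\theta-\theta^2}-\sqrt\theta)^2/4=\Omega(\theta)$. ∎

## B Proof of Theorem 1

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $v$, exceeds $\sqrt{2vt}+2bt/3$ in absolute value with probability at most $2e^{-t}$.

Put $\Lambda_{yy'}=\sum_ih_{yy'}(W^i)=(e_y-e_{y'})^\top\Gamma(e_y-e_{y'})$. By Cauchy–Schwarz, every column satisfies

$$\big(\sqrt{W_{yo}}-\sqrt{W_{y'o}}\big)^2\le\tau_o\Lambda_{yy'}.\tag{6}$$

**Step 1: sampling labels.** Normalize a nonzero test to a probability vector $p$. Its nonzero entries are at least $\zeta/K$. Define

$$J=\sum_iI(p,W^i),\qquad\rho_y=\sum_{y'}p_{y'}\Lambda_{yy'},\qquad V=\sum_yp_y\rho_y .$$

Let $\phi_y=(\sqrt{W_{yo}})_o$, taken over all columns, and let $\bar\phi=\sum_yp_y\phi_y$. Then $V=2\sum_yp_y\|\phi_y-\bar\phi\|^2$ and $\rho_y=\|\phi_y-\bar\phi\|^2+V/2$. The mean minimizes the expected squared distance, so Lemma 1(1) gives $V\le2J$. If $V=0$, every $I(p,W^i)$ vanishes. We assume $V>0$.

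For $y$ in the support of $p$, let $w_y$ be the largest power of two not exceeding $V/(2\rho_y)$. Then $p_y/4<w_y\le1$, and $\bar w=(\sum_yp_y/w_y)^{-1}$ lies in $(1/4,1/2]$. A *particle* is a random vector equal to $w_ye_y$ with probability $\bar wp_y/w_y$. Its mean is $\bar wp$. Let $u_k$ be a sum of $k$ independent particles, and write $|u|=\sum_yu_y$.

**Step 2: the sampling error does not grow with $k$.** For $u$ supported on the support of $p$, put

$$\mu_o=\sum_yp_yW_{yo},\qquad\mathcal E_o(u)=D\Big(\sum_yu_yW_{yo}\,\Big\|\,|u|\mu_o\Big).$$

We claim that for all $k\ge1$ and $t>0$,

$$\Pr\big(\mathcal E_o(u_k)>121\,LV\tau_o\,t\big)\le3e^{-t/32}.\tag{7}$$

Drop the index $o$ and put $\sigma=V\tau_o$. By (5) and (6),

$$w_y(\sqrt{W_y}-\sqrt\mu)^2\le w_y\tau_o\rho_y\le\sigma.\tag{8}$$

Let $y_1,\dots,y_k$ be the sampled labels, $\alpha=\sum_jw_{y_j}W_{y_j}$ and $\alpha'=|u_k|\mu$. Since $\alpha\le(K/\zeta)\alpha'$, Lemma 1(1) gives $\mathcal E_o(u_k)\le L(\sqrt\alpha-\sqrt{\alpha'})^2$. The reverse triangle inequality and (8) give $(\sqrt\alpha-\sqrt{\alpha'})^2\le k\sigma$. This settles the case $t>k$.

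Suppose $t\le k$. The difference $\alpha-\alpha'$ is the sum of the independent centered variables $U_j=w_{y_j}(W_{y_j}-\mu)$. By (8) and $w_y\le1$,

$$|U_j|\le\sigma+2\sqrt{\sigma\mu},\qquad\mathbb EU_j^2\le2\sigma\,\mathbb E[w_{y_j}(W_{y_j}+\mu)]\le2\sigma\mu .$$

Bernstein's inequality gives $|\alpha-\alpha'|\le\frac{10}3\sqrt{tk\sigma\mu}+t\sigma$, except with probability $2e^{-t}$. Hoeffding's inequality gives $|u_k|\ge k/8$, except with probability $e^{-k/32}$. When both hold,

$$|\alpha-\alpha'|\le10\sqrt{t\sigma\alpha'}+t\sigma .$$

If $\alpha'\le t\sigma$, then $(\sqrt\alpha-\sqrt{\alpha'})^2\le|\alpha-\alpha'|\le11t\sigma$. Otherwise $(\sqrt\alpha-\sqrt{\alpha'})^2\le(\alpha-\alpha')^2/\alpha'\le121t\sigma$. This proves (7).

Let $\mathcal E_i$ be the sum of $\mathcal E_o$ over the columns of $W^i$. Integrating (7) and summing over these columns gives, for $t\ge0$,

$$\mathbb E\big(\mathcal E_i(u_k)-121LV\tau_it\big)_+=O(LV\tau_ie^{-t/32}).\tag{9}$$

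**Step 3: telescoping.** Expanding the logarithms shows that

$$I(u,W^i)=\sum_{o\text{ in }W^i}\sum_yu_yD(W_{yo}\|\mu_o)-\mathcal E_i(u).\tag{10}$$

The first term is linear in $u$ and equals $I(p,W^i)$ at $u=p$. Define

$$\Delta_i(u,u')=I(u+u',W^i)-I(u,W^i)-I(u',W^i).$$

Concavity and homogeneity give $\Delta_i\ge0$, and (10) gives $\Delta_i\le\mathcal E_i(u)+\mathcal E_i(u')$.

Let $k_*\in[e^{3L},2e^{3L})$ be a power of two, and let $u_k'$ be an independent copy of $u_k$. A single particle has $I(u_1,W^i)=0$. Telescoping $\mathbb E\,I(u_k,W^i)/k$, and applying (10) at $k_*$, we get

$$\bar w\,I(p,W^i)=\sum_{k=1,2,4,\dots,k_*/2}\frac{\mathbb E\,\Delta_i(u_k,u_k')}{2k}+\frac{\mathbb E\,\mathcal E_i(u_{k_*})}{k_*}.$$

Let $\bar V\in[V,2V)$ be a power of two, and truncate:

$$z^{(k)}_i=\min\big(\Delta_i(u_k,u_k'),\ 242\cdot96\,L^2\bar V\tau_i\big).$$

Applying (9) with $t=96L$ and with $t=0$ gives

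$$\bar w\,I(p,W^i)=\sum_k\frac{\mathbb E\,z_i^{(k)}}{2k}+\mathrm{rem}_i,\qquad0\le\mathrm{rem}_i=O(LV\tau_ie^{-3L}).\tag{11}$$

**Step 4: the union bound.** The vector $z^{(k)}$ is determined by $2k$ particles and by $\bar V$. It has no other dependence on $p$. Over all tests, a particle has $O(KL)$ possible values. If $\Lambda_{yy'}$ is the largest entry with both indices in the support of $p$, then $(\zeta/K)^2\Lambda_{yy'}\le V\le\Lambda_{yy'}$. So $\bar V$ has $O(K^2L)$ possible values. Hence only $e^{O(kL)}$ pairs $(z^{(k)},\bar V)$ occur at level $k$.

Fix one such pair. Terms with $q_i=1$ have no deviation, and all others satisfy $z_i^{(k)}/q_i=O(L^2\bar V/d)$. Apply Bernstein's inequality to $\omega$, with $t$ a large constant multiple of $kL$, followed by the inequality of arithmetic and geometric means. With probability at least $1-\zeta/2$, every pair at every level satisfies

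$$\Big|\sum_i(\omega_i-1)z_i^{(k)}\Big|\le\delta\sum_iz_i^{(k)}+O\Big(\frac{kL^3\bar V}{d\delta}\Big).$$

By Markov's inequality, with probability at least $1-\zeta/2$ we also have $\sum_i(\omega_i+1)\tau_i\le2K/\zeta+K\le e^L$.

Suppose both events hold. There are $O(L)$ levels, so (11) gives, for every test,

$$\Big|\sum_i(\omega_i-1)I(p,W^i)\Big|\le\delta J+O\Big(\frac{L^4V}{d\delta}\Big)+O(LVe^{-2L})=O(\delta J).\qquad∎$$

## C Proof of Theorem 2

### C.1 Three lemmas

Compute leverage scores within the family $\{W^b:b\in S^*\}$. Let $T$ consist of the $1/\delta$ most expensive blocks of $S^*$, or of all its blocks if there are fewer. Let $c^*$ be the largest cost in $S^*\setminus T$, or zero if that set is empty.

**Lemma 2.** *There is a seed $(G,\omega,T,c^*)$ with $G\subseteq S^*$ and $\mathcal L_\omega=(1\pm O(\delta))\mathcal L_{S^*}$ on $\mathcal T$, such that every block of $R=S^*\setminus G$ has $d\tau_b<1/r$.*

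*Proof.* Put $q_b=1$ on $T$. Elsewhere, let $q_b$ be the smallest power of two that is at least $\min(1,rd\tau_b+1/N)$. Sample $\omega$ as in Theorem 1, and let $G$ be its support. Then $\mathbb E|G|\le1/\delta+2(rdK+1)\le s/2$. With probability at least $1/2-\zeta$, we have both $|G|\le s$ and the approximation. A block outside $G$ has $q_b<1$, and hence $rd\tau_b<1$. ∎

Fix this seed. Let $\Pi(x)$ be the random multiset that contains an independent $\mathrm{Poisson}(x_b)$ number of copies of each block $b$. It is used only in the analysis.

**Lemma 3.** *Let $0\le\eta\le1$. If $x\ge0$ satisfies $\mathcal L_G+\mathcal L_x\ge(1-O(\delta))\mathcal L_{S^*}-\eta$ on $\mathcal T$, then*

$$\mathbb Ef(G+\Pi(x))\ge(1-O(\delta))\mathrm{OPT}-2\eta .$$

*Proof.* **Splitting $R$.** Assign each block of $R$ independently and uniformly to one of $R_1,\dots,R_r$. For each $j$, Theorem 1 applies with $q_b=1$ on $G$ and $q_b=1/r$ on $R$. Since $r\zeta<1$, some partition satisfies $\mathcal L_G+r\mathcal L_{R_j}\le(1+O(\delta))\mathcal L_{S^*}$ on $\mathcal T$ for all $j$. Combining this with the hypothesis gives, for some $\kappa=O(\delta)$,

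$$r\mathcal L_{R_j}\le\mathcal L_z+2\eta\ \text{ on }\mathcal T,\qquad\text{where }z=(1+\kappa)x+\kappa\mathbf 1_G.\tag{12}$$

Average over $j$ and take the test $e_y+e_{y'}$. Lemma 1(2) then gives $\Lambda^z_{yy'}\ge\Lambda^R_{yy'}/6-1$.

**Small posterior entries.** For $0\le j\le r$, define

$$\psi_j(t)=\mathbb Ef\big(G+R_{j+1}+\dots+R_r+\Pi(tz)\big),$$

and let $p$ be the posterior after these observations. By (2), $\psi_j'(t)=\mathbb E\,\mathcal L_z(p)$. By submodularity, $\psi_j$ is concave.

The posterior of any channel $W$ satisfies $\mathbb E\sqrt{p_yp_{y'}}=\sqrt{\pi_y\pi_{y'}}\,(1-h_{yy'}(W)/2)$. The last factor is multiplicative over products of channels. Averaging over the Poisson counts gives, for $t\ge\delta$,

$$\mathbb E\sqrt{p_yp_{y'}}\le\sqrt{\pi_y\pi_{y'}}\,e^{-\delta\Lambda^z_{yy'}/2}\le2\sqrt{\pi_y\pi_{y'}}\,e^{-\delta\Lambda^R_{yy'}/12}.$$

Now use submodularity, Lemma 1(3), and (12) at $p^-\le p$. For $t\ge\delta$ and $j\ge1$,

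$$\psi_{j-1}(t)-\psi_j(t)\le\mathbb E\,\mathcal L_{R_j}(p)\le\frac{\psi_j'(t)+2\eta}r+\mathrm{err}_j,\tag{13}$$

where

$$\mathrm{err}_j=28\zeta^{1/4}\sum_{y,y'}\sqrt{\pi_y\pi_{y'}}\,\Lambda^{R_j}_{yy'}\,e^{-\delta\Lambda^R_{yy'}/12}.$$

By monotonicity and Lemma 1(2),

$$\mathrm{OPT}\ge f(R)\ge\pi_{\min}h_{yy'}(W^R)/2\ge\pi_{\min}\big(1-e^{-\Lambda^R_{yy'}/2}\big).$$

Thus $\min(1,\Lambda^R_{yy'})\le3\,\mathrm{OPT}/\beta$ when $\pi_{\min}\ge\beta$. The same bound is trivial when $\mathrm{OPT}\ge\beta$. We also have $\Lambda e^{-\delta\Lambda/12}\le(12/\delta)\min(1,\Lambda)$ and $\sum_{y,y'}\sqrt{\pi_y\pi_{y'}}\le K$. The choice of $\zeta$ therefore gives $\sum_j\mathrm{err}_j\le\delta\,\mathrm{OPT}$.

**Exchanging the parts.** Put

$$t_j=\delta+\frac jr,\qquad\Psi_j=\frac1\delta\int_{t_j}^{t_j+\delta}\psi_j(t)\,dt,\qquad P=\psi_r(1+2\delta).$$

Then $\Psi_0\ge\mathrm{OPT}$ and $\Psi_r\le P$. For $t\ge\delta$, concavity and submodularity give

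$$0\le\psi_j'(t)\le\frac{\psi_j(\delta)-\psi_j(0)}\delta\le\frac{\mathbb Ef(\Pi(\delta z))}\delta\le\frac P\delta .$$

Concavity also gives $\psi_j(t+1/r)-\psi_j(t)\ge\psi_j'(t+1/r)/r$. Together with (13),

$$\Psi_{j-1}-\Psi_j\le\frac1{r\delta}\int_{t_{j-1}}^{t_{j-1}+\delta}\big(\psi_j'(t)-\psi_j'(t+1/r)\big)dt+\frac{2\eta}r+\mathrm{err}_j .$$

The integral is at most $\int_{t_{j-1}}^{t_j}\psi_j'\le P/(r\delta)$. Summing over $j$, with $r=\delta^{-3}$, yields

$$(1-\delta)\mathrm{OPT}\le(1+\delta)P+2\eta.\tag{14}$$

**Removing the extra copies.** By submodularity,

$$\sum_{b\in G}\big(f(G+b)-f(G)\big)\le\sum_{b\in G}\big(f(G)-f(G-b)\big)\le f(G)\le\mathrm{OPT}.$$

So the term $\kappa\mathbf 1_G$ in $z$ contributes $O(\delta)\mathrm{OPT}$ to $P$. The function $t\mapsto\mathbb Ef(G+\Pi(tx))$ is concave and nonnegative. Hence

$$P\le(1+O(\delta))\,\mathbb Ef(G+\Pi(x))+O(\delta)\mathrm{OPT},$$

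and (14) finishes the proof. ∎

**Lemma 4.** *Consider any seed with $|T|=1/\delta$ or $c^*=0$, and any solution $x$ of step 1. The rounding can be done so that step 3 records a plan of value at least $(1-\delta)\,\mathbb Ef(G+\Pi(x))$.*

*Proof.* If $c^*=0$, there are no free blocks and $G$ itself is feasible. Assume $|T|=1/\delta$.

Independently on each path not used by $G$, choose block $b$ with probability $x_b$, and choose zero votes with the remaining probability. Let $F(x)$ be the expected value of these choices together with $G$. Given any multiset $A$, the Poisson copies on one path add at most $\sum_bx_b(f(A+b)-f(A))$ in expectation, where the sum runs over that path. The single random choice adds exactly this amount. Replacing the paths one at a time shows that $F(x)\ge\mathbb Ef(G+\Pi(x))$.

Suppose two paths each have at least two vote counts in their support. Move probability from a smaller to a larger count on the first path, and from a larger to a smaller count on the second, at rates that preserve the expected cost. Along this line $F$ is quadratic, and by (1) it is convex. Moving to the better endpoint of the feasible segment does not decrease $F$, and it shrinks a support.

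After at most $NM$ moves, at most one path is still random. Give it the largest count in its support. The resulting plan $S$ has $f(S)\ge F(x)$, and the left side of (3) is now at most $B+c^*$. So $S-b$ is feasible for every $b\in T$. By submodularity, $\sum_{b\in T}(f(S)-f(S-b))\le f(S)$. One of these deletions therefore loses at most $\delta f(S)$. ∎

### C.2 Proof of part (a)

Run Algorithm 1 with $\xi=0$. For the seed of Lemma 2, the vector $x=\mathbf 1_R$ satisfies (3) and (4) once $C$ is large enough. Any solution for that seed satisfies the hypothesis of Lemma 3 with $\eta=0$. Lemmas 3 and 4 give a feasible plan of value $(1-O(\delta))\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$.

**The linear programs.** There are $n^{O(s)}$ seeds, and $|\mathcal U|=(L/\delta)^{O(K)}$. By Lemma 1(2), each coefficient $I(u,W^b)$ is either zero or at least $\zeta2^{-n^{O(1)}}$. It can therefore be computed within a factor $1\pm\delta$ in time polynomial in $L$, $1/\delta$ and the size of the table. This error changes only the constants above.

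**Evaluating $F$.** The value $F(x)$ is the information of a product of channels, one per path, each of which outputs the chosen block and its histogram. By the chain rule, it is a nonnegative combination of terms $I(u,W^b)$. Here $u$ ranges over the unnormalized posteriors given the earlier paths.

Process the paths in order while keeping a weighted list of these vectors. The probabilities $x_b$ go into the weights. After each path, round every nonzero coordinate down to a power of $1+\delta/n^5$, and merge equal vectors by adding their weights. Nonzero coordinates are at least $2^{-n^{O(1)}}$, so the list has $(n/\delta)^{O(K)}$ entries. Each vector is correct up to a factor $(1+\delta/n^5)^N$ in every coordinate. By monotonicity and homogeneity, so is the computed value of $F$.

All rounding moves and the final comparison together thus lose a factor $1-O(\delta)$. The total time is $n^{O(a+s)}$, where $s=O(K\lambda^4/\varepsilon^5)$. ∎

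### C.3 Proof of part (b)

Assume first that $\mathrm{OPT}\ge\beta$. Put $\nu=\beta/(Ns)$.

**There are few kinds of blocks.** We claim that the vectors $(\ln(I(u,W^b)+\nu))_{u\in\mathcal U}$ are covered by $Q=(s\ln n)^{O(K^2d)}$ balls of radius $O(\delta)$ in the maximum norm.

Apply Theorem 1 to the individual nonzero columns of $W^b$, with $q_o=\min(1,d\tau_o+\max_yW^b_{yo})$, and scale each surviving column by $1/q_o$. The expected number of survivors is at most $(d+1)K$. So some matrix with at most $4dK$ columns and entries in $[0,1]$ has the profile of $b$ up to a factor $1\pm O(\delta)$.

Round its entries down to multiples of $\rho=(\delta\nu/(K^2d))^2$. The function $t\ln t$ is $\frac12$-Hölder on $[0,1]$, so the profile changes by $O(K^2d\sqrt\rho)=O(\delta\nu)$.

Next, sort the entries of each column together with $0$, and round every nonzero gap up to the form $\rho(1+\delta)^j$. This applies to the column an increasing bijection of $[0,\infty)$ with slopes in $[1,1+\delta]$. The formula

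$$D(\alpha\|\alpha')=(\alpha-\alpha')^2\int_0^1\frac{(1-t)\,dt}{(1-t)\alpha'+t\alpha}$$

shows that $D$, and hence $I$, changes by a factor $1\pm O(\delta)$. A rounded column is specified by an ordering and by $K$ gaps, each with $O(\delta^{-1}\ln(1/\rho))$ possible values. This proves the claim.

Repeatedly pick an unassigned block, and group it with all unassigned blocks within three times the covering radius. The picked blocks lie in distinct balls, so there are at most $Q$ classes. Two blocks $b,b'$ of one class satisfy

$$I(u,W^{b'})=(1\pm O(\delta))I(u,W^b)\pm O(\delta\nu)\qquad(u\in\mathcal T).\tag{15}$$

**The algorithm.** For each class, take its cheapest block on every path that has one. The *shortlist* of the class consists of the $8s/\delta$ cheapest of these blocks, or all of them if there are fewer. Run Algorithm 1 with $\xi=C\delta\beta$, using only seeds whose blocks are shortlisted.

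Estimate $F$ by sampling the posterior entropy, which lies in $[0,\ln K]$. By Hoeffding's inequality, $\mathrm{poly}(n,1/\delta,1/\beta)$ samples per estimate make all estimates accurate to $\delta\beta/n^3$ with probability at least $2/3$.

**A good seed remains.** Take $G,\omega,R$ from Lemma 2. Mark each path independently with probability $\delta$, and let $R'$ be the blocks of $R$ on unmarked paths. Theorem 1, with $q_b=1$ on $G$ and $q_b=1-\delta$ on $R$, gives

$$\mathcal L_G+\mathcal L_{R'}\ge(1-O(\delta))\mathcal L_{S^*}\ \text{ on }\mathcal T\tag{16}$$

with probability at least $1-\zeta$. By Chernoff's bound, a full shortlist has fewer than $2s$ marked paths with probability at most $e^{-s}$. Fix a marking for which (16) holds and every full shortlist of a class meeting $G$ has at least $2s$ marked paths.

Replace each $b\in G$ in turn by a block $b'$ from the shortlist of its class. If that list has a block on the path of $b$, use it. Otherwise the list is full, and all its blocks cost at most $c(b)$. In that case use one on a marked path that is occupied neither by $G$ nor by an earlier replacement. Fewer than $2s$ paths are excluded, so such a block exists. In both cases $c(b')\le c(b)$.

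Let $(G',\omega',T',c^*)$ be the resulting seed. The blocks of $R'$ are free for it, and $\mathbf 1_{R'}$ satisfies (3). Since $\sum_b\omega_b\le Ns$, (15) gives

$$\mathcal L_{\omega'}=(1\pm O(\delta))\mathcal L_{S^*}\pm O(\delta\beta),\qquad\mathcal L_{G'}=(1\pm O(\delta))\mathcal L_G\pm O(\delta\beta).$$

With (16), this shows that $\mathbf 1_{R'}$ satisfies (4) for large $C$. It also shows that every solution $x$ for this seed satisfies the hypothesis of Lemma 3 with $\eta=O(\delta\beta)$. Therefore $\mathbb Ef(G+\Pi(x))\ge(1-O(\delta))\mathrm{OPT}$.

It remains to pass from $G$ to $G'$. The choice of $\zeta$ gives $K\zeta^{1/4}=O(\delta\beta/s)$. By (15) and Lemma 1(3), there is a $\kappa=O(\delta)$ such that every probability vector $p$ satisfies

$$(1-\kappa)I(p,W^b)\le I(p,W^{b'})+O(\delta\beta/s).$$

Keep each block of $G$ independently with probability $1-\kappa$. By submodularity, this retains at least a $1-\kappa$ fraction of $\mathbb Ef(G+\Pi(x))$. Now replace each random choice of $b$ by the block $b'$, one at a time. By (2), each replacement loses $O(\delta\beta/s)$ in expectation. Hence $\mathbb Ef(G'+\Pi(x))\ge(1-O(\delta))\mathrm{OPT}$, and Lemma 4 applies.

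**Running time.** There are $(s\ln n)^{O(K^2ds)}n^{O(1)}$ seeds. Since $(\ln n)^k\le k!\,n$ for every $k$, the total time is

$$2^{O(K^2ds\ln s)}n^{O(a)}=2^{O(K^3\lambda^9/\varepsilon^7)}n^{O(a)}.$$

**Small optima.** Finally, suppose $\pi_{\min}\ge\beta$, so that $\mathrm{OPT}$ may be arbitrarily small. The fully polynomial scheme for multiple-choice knapsack (Lawler 1979) finds a feasible plan $S$ whose total $\Sigma=\sum_{b\in S}f(b)$ is within a factor $1-\delta$ of the largest possible. By subadditivity, $\Sigma\ge(1-\delta)\mathrm{OPT}$.

Suppose $\mathrm{OPT}\le3\delta^2\beta$. By Lemma 1(2), every feasible plan $A$ has $h_{yy'}(W^A)\le6\delta^2$, so the rows of $W^A$ are within total variation distance $3\delta$ of one another. Such a channel contracts relative entropy by a factor $3\delta$ (Cohen et al. 1993). Writing $X_b$ and $X_A$ for the outputs, we get

$$f(A+b)-f(A)=f(b)-I(X_b;X_A)\ge(1-3\delta)f(b).$$

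It follows that $f(S)\ge(1-3\delta)\Sigma$.

If $\Sigma\le2\delta^2\beta$, then $\mathrm{OPT}\le3\delta^2\beta$, and we return $S$, which has value at least $(1-4\delta)\mathrm{OPT}$. If $\Sigma>2\delta^2\beta$, the previous paragraph implies $\mathrm{OPT}\ge\delta^2\beta$. We then run the algorithm above with $\delta^2\beta$ in place of $\beta$, which changes $\lambda$ by a constant factor. ∎

## D Proof of Theorem 3

A *projection game* is a bipartite graph with a left alphabet $\Sigma$, a right alphabet $\Sigma'$, and a map $\varphi_e:\Sigma\to\Sigma'$ on each edge. An assignment satisfies $e$ if $\varphi_e$ sends the left symbol to the right symbol. We use the theorem of Moshkovitz and Raz (2010); see also Moshkovitz (2015).

*For every constant $\eta>0$, a 3SAT formula of size $t$ reduces in polynomial time to a biregular projection game of size $t^{1+o(1)}$, whose degrees and alphabets are bounded in terms of $\eta$. If the formula is satisfiable, some assignment satisfies every edge. Otherwise no assignment satisfies more than an $\eta$ fraction.*

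Fix a large integer $m$ and take $\eta=m^{-7}$. The following construction is that of Feige (1998).

A *gadget* is a right vertex together with an ordered tuple $(e_1,\dots,e_m)$ of incident edges, with repetitions allowed. A label is a pair consisting of a gadget and a function $z:\Sigma'\to[m]$. The prior on labels is uniform. For a left vertex $v$ and a symbol $\sigma\in\Sigma$, the set $A_{v,\sigma}$ contains a label if, for some $j$, the edge $e_j$ has left end $v$ and $z(\varphi_{e_j}(\sigma))=j$.

Each set becomes an access path of unit cost. Its latent variable and its votes all equal the indicator of $Y\in A_{v,\sigma}$. The budget is the number of left vertices. Then $K=t^{1+o(1)}$, $n=K^{O(1)}$, and every set has constant size. The information gain of a plan is the entropy of the partition generated by its sets.

**Satisfiable formulas.** Choose the sets given by a satisfying assignment. In each gadget all projections equal one symbol $\sigma'$, so the label with function $z$ is covered from position $j=z(\sigma')$. Every cell of the partition thus has constant size, and $\mathrm{OPT}\ge\ln K-O(1)$.

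**Unsatisfiable formulas.** A feasible plan gives each left vertex a list of symbols, of average length at most one. Choose a gadget uniformly, and let $\ell_j$ be the length of the list at position $j$. By biregularity, $\mathbb E\ell_j\le1$. So some $\ell_j$ exceeds $m^2$ with probability at most $1/m$.

For two distinct positions, let $\chi$ be the probability that both lists have length at most $m^2$ and that their projections intersect. Give each left vertex a random symbol from its list. Independently, let each right vertex pick a random incident edge and project a random symbol from the list at its other end. Empty lists are treated arbitrarily. In expectation this assignment satisfies at least a $\chi/m^4$ fraction of the edges. Hence $\chi\le m^4\eta=m^{-3}$.

Outside a $2/m$ fraction of the gadgets, the projected lists at distinct positions are therefore disjoint. In such a gadget, at least a $(1-1/m)^{\sum_j\ell_j}$ fraction of the labels is uncovered. By Jensen's inequality, the overall covered fraction is at most $1-(1-1/m)^m+2/m$. For large $m$, this is at most $1-1/e+\varepsilon/2$. The uncovered labels form a single cell, so

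$$\mathrm{OPT}\le(1-1/e+\varepsilon/2)\ln K+\ln2 .$$

For large $K$, a $(1-1/e+\varepsilon)$-approximation distinguishes the two cases. Running it in time $n^{O(K^{1-\alpha})}$ would decide 3SAT in time $2^{t^{1-\alpha+o(1)}}$, contradicting ETH. ∎
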